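\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\N{{\mathbb{N}}}
\def\F{{\mathbb{F}}}
\def\M{{\mathbf{M}}}
\def\z{{\mathbf{z}}}
\def\y{{\mathbf{y}}}
\def\e{{\mathbf{e}}}
\def\ii{{\mathbf{i}}}
\def\a{{\boldsymbol{\alpha}}}
\def\b{{\boldsymbol{\beta}}}
\def\g{{\boldsymbol{\gamma}}}
\def\CC{{\mathscr{C}}}
\def\HH{{\mathcal{H}}}
\def\mm{{\mathsf{m}}}
\def\ts{{\mathrm{ts}}}
\def\cs{{\mathrm{cs}}}
\def\csts{{\textrm{\rm cs-ts}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Convergence rates in the sparse order]{Sharp Convergence Rates in the Sparse Order for Complex Polynomial Optimization}
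\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the complex TSSOS hierarchy of Wang and Magron, with the maximal chordal extension, approaches the dense relaxation of order $d$ as the sparse order $k$ grows. The error is measured relative to the range of the objective over the dense relaxation. With one ball or one sphere constraint, the worst-case error is $\Theta(d^2/k^2)$ for $d\ge2$ and $k\ge12d$, whatever the number of variables. A second ball changes the rate: at $d=2$ the worst-case error becomes $\Theta((\log b)/k)$ for $k\ge\log_2b$, where $b$ bounds the block size. For the CS-TSSOS hierarchy with one ball per clique and cliques of bounded size, the error is $O(1/k)$ uniformly in the number of cliques, and this order is attained.
\end{abstract}

\maketitle

\section{Introduction}
Let $f,g_1,\ldots,g_m$ be real-valued polynomials in $\z=(z_1,\ldots,z_n)$ and $\bar{\z}$. They define the complex polynomial optimization problem (CPOP)
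\begin{equation}\label{cpop}
(\mathrm{Q}):\quad
\begin{cases}
\inf_{\z\in\C^n}&f(\z,\bar{\z})\\
\textrm{s.t.}&g_j(\z,\bar{\z})\ge0,\quad j=1,\ldots,m.
\end{cases}
\end{equation}
The moment-Hermitian sum of squares (HSOS) hierarchy of Josz and Molzahn \cite{JM} attaches to each relaxation order $d$ a semidefinite program, whose optimum $\rho_d$ is a lower bound for \eqref{cpop}.

To reduce the cost of these programs, Wang and Magron \cite{WM} carried the term sparsity (TSSOS) hierarchy of \cite{tssos} and its correlative-term version (CS-TSSOS) \cite{cstssos} over to complex variables. The moment and localizing matrices are replaced by blocks, which grow with a second parameter, the sparse order $k$. This gives bounds $\rho^{\ts}_{d,1}\le\rho^{\ts}_{d,2}\le\cdots\le\rho_d$. With the maximal chordal extension, the sequence reaches $\rho_d$ once the blocks stop growing \cite[Section 3.2]{WM}. The method is meant to be stopped earlier, however, and its experiments trade accuracy for time in this way \cite[Section 5.1]{WM}. This raises the following question: \emph{how much can be lost by stopping at sparse order $k$, and does the loss depend on the number of variables?}

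Convergence rates in the relaxation order $d$ have received much attention. See \cite{FF,B+} for the real hierarchy, \cite{TY,LJ} for Hermitian forms on the sphere, and \cite{KMR} for correlative sparsity. For the sparse order, the results that we know of are monotonicity and exactness after stabilization \cite{tssos,cstssos,WM,book}; a recent account is \cite[Section 1.2]{BS}. The related reductions of general semidefinite programs in \cite{PP} are also exact reductions. We know of no earlier rate in $k$. Stabilization does not supply one that is uniform in $n$, since Theorem \ref{low-one} below gives problems with $\rho^{\ts}_{2,k}<\rho_2$ and $k\ge n/21$.

{\bf Contribution.} Let $\Delta_d$ be the difference between the largest and the smallest objective value of the dense relaxation, and let $b$ be the largest block size at sparse order $k$. We answer the question in three settings.
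\begin{enumerate}
\item[1)] Suppose that the only constraint is a ball or a sphere. Let $\nu\le d$ be the largest value of $|\b|-|\g|$ over the terms $\z^{\b}\bar{\z}^{\g}$ of $f$. Then
\[
\rho_d-\rho^{\ts}_{d,k}\le\frac{110\,\nu^2}{k^2}\,\Delta_d\qquad(k\ge12d).
\]
This holds for every $n$ and every support. For $d\ge2$ it is optimal in $\nu$ and $k$ up to an absolute constant (Theorems \ref{up-one} and \ref{low-one}).
\item[2)] For arbitrary constraints we prove a bound of order $(\log b)/k$, with a constant determined by the size of a dense certificate and of the diagonal moments (Theorem \ref{up-gen}). For $m\ge2$ balls it reads
\[
\rho_d-\rho^{\ts}_{d,k}\le\frac{24\,m^d\log_2b}{k-2}\,\Delta_d .
\]
The order $(\log b)/k$ is attained with two balls at $d=2$ (Theorem \ref{low-two}). Thus a fixed relative accuracy takes a number of steps independent of $n$ on one ball, but can take of the order of $\log n$ steps on two.
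\item[3)] For the CS-TSSOS hierarchy with one ball per clique, which is the setting of the random experiments in \cite{WM}, the relative error is at most $2(d+1)b/(k-1)$ for any number of cliques. The order $1/k$ is attained with cliques of four variables (Theorems \ref{up-cs} and \ref{low-cs}).
\end{enumerate}

The upper bounds use a feature of the complex setting that is stressed in \cite{WM}: moment matrices have no Hankel structure. Equivalently, a Hermitian polynomial has only one Gram matrix. We can therefore take Schur complements of polynomials and block truncations of moment sequences. All our results concern the maximal chordal extension, and they compare with $\rho_d$ rather than with the optimum of \eqref{cpop}. The constants have not been optimized.

Section \ref{prelim} recalls the hierarchies. The upper bounds are proved in Section \ref{rates} and the matching examples are built in Section \ref{examples}. Section \ref{cons} concludes.

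\section{Notation and preliminaries}\label{prelim}
Let $[n]\coloneqq\{1,\ldots,n\}$ and $\N^n_d\coloneqq\{\b\in\N^n\mid|\b|\le d\}$. We write $\e_i$ for the unit vectors, $\ii$ for the imaginary unit, $\circ$ for the Hadamard product and $\|\cdot\|_1$ for the trace norm. If $E$ is a set of pairs, $B_E$ is its $0/1$ matrix.

Let $\HH_d$ be the space of polynomials $p=\sum_{\b,\g\in\N^n_d}p_{\b,\g}\z^{\b}\bar{\z}^{\g}$ whose coefficient matrix $(p_{\b,\g})$ is Hermitian. We identify $p$ with this matrix, and $\supp(p)$ is the set of positions of its nonzero entries. Then $p\succeq0$ means that $p$ is an HSOS. Multiplication by an HSOS preserves the order $\preceq$.

\subsection{The dense relaxation}
For a sequence $\y=(y_{\b,\g})$ with $y_{\b,\g}=\bar{y}_{\g,\b}$, put $L_{\y}(p)\coloneqq\sum p_{\b,\g}y_{\b,\g}$ and $\M_r(g\y)\coloneqq(L_{\y}(g\z^{\b}\bar{\z}^{\g}))_{\b,\g\in\N^n_r}$. Let $g_0\coloneqq1$, assume $g_j\neq0$, and let $d_j$ be the least integer with $g_j\in\HH_{d_j}$. Fix $d$ such that $f,g_1,\ldots,g_m\in\HH_d$. The dense relaxation is
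\begin{equation}
(\mathrm{Q}_d):\quad\rho_d\coloneqq\inf\{L_{\y}(f)\mid y_{\mathbf0,\mathbf0}=1,\ \M_{d-d_j}(g_j\y)\succeq0,\ 0\le j\le m\}.
\end{equation}
Let $\rho_d^+$ be the supremum of $L_{\y}(f)$ over the same set, and $\Delta_d\coloneqq\rho_d^+-\rho_d$. If this set is nonempty and compact, there is no duality gap. Every $\rho<\rho_d$ then has a \emph{certificate}
\begin{equation}\label{cert}
f-\rho=\sigma_0+\sum_{j=1}^m\sigma_jg_j,\qquad0\preceq\sigma_j\in\HH_{d-d_j}.
\end{equation}

\subsection{Term sparsity}
The maximal chordal extension of a graph completes its connected components. We may therefore view the graphs of \cite[Section 3.2]{WM} as equivalence relations. Let $\CC^{(0)}$ consist of the supports of $f,g_1,\ldots,g_m$ and all pairs $(\b,\b)$ with $\b\in\N^n_d$. For $k\ge1$ and $0\le j\le m$, let $G_j^{(k)}$ be the equivalence relation on $\N^n_{d-d_j}$ generated by the pairs $(\b,\g)$ such that
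\begin{equation}\label{gen}
\big((\b,\g)+\supp(g_j)\big)\cap\CC^{(k-1)}\ne\emptyset,
\end{equation}
and put $\CC^{(k)}\coloneqq\bigcup_{j=0}^m\big(G_j^{(k)}+\supp(g_j)\big)$. These sets increase with $k$, and
\begin{equation}\label{chain}
G_j^{(k)}+\supp(g_j)\subseteq\CC^{(k)}\subseteq G_0^{(k+1)}.
\end{equation}
The TSSOS relaxation $(\mathrm{Q}^{\ts}_{d,k})$ is
\begin{equation}
\rho^{\ts}_{d,k}\coloneqq\inf\{L_{\y}(f)\mid y_{\mathbf0,\mathbf0}=1,\ B_{G_j^{(k)}}\circ\M_{d-d_j}(g_j\y)\succeq0,\ 0\le j\le m\}.
\end{equation}
Its \emph{blocks} are the classes of the relations $G_j^{(k)}$, and $b$ denotes their largest size. A sequence that is feasible at sparse order $k$ is feasible at all lower sparse orders.

\subsection{Balls and correlative-term sparsity}\label{balls}
A \emph{ball constraint} is a polynomial $g_j=1-u_j$ with $u_j=\sum_{i\in I_j}|z_i|^2$ and $I_j\subseteq[n]$. We put $u\coloneqq\sum_{i=1}^n|z_i|^2$. The \emph{sphere constraint} is the pair $g_1=1-u$, $g_2=u-1$. In the dense and the sparse relaxations alike, diagonal moments are nonnegative and a ball constraint gives
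\begin{equation}\label{diag}
\sum_{i\in I_j}y_{\b+\e_i,\b+\e_i}\le y_{\b,\b}\qquad(\b\in\N^n_{d-1}).
\end{equation}
Hence $(\mathrm{Q}_d)$ has a compact feasible set when the balls cover all variables.

For correlative sparsity, we take $d\ge2$ and assume that the constraints are balls whose sets $I_1,\ldots,I_m$ are the variable cliques of \cite[Section 3.1]{WM}. In particular, each term of $f$ involves the variables of a single clique. The relaxation $(\mathrm{Q}^{\cs}_d)$ imposes positivity only on the submatrices $\M_d(\y,I_l)$ and $\M_{d-1}(g_l\y,I_l)$ indexed by exponents supported in $I_l$. We denote its optimum by $\rho_d^{\cs}$ and its range by $\Delta_d^{\cs}$.

In the CS-TSSOS relaxation \cite[Section 3.3]{WM}, each of these $2m$ submatrices has its own equivalence relation $G^{(k)}$, generated by the rule \eqref{gen} with its polynomial $g\in\{1,g_l\}$. The set $\CC^{(k)}$ is common to all cliques and is the union of the $2m$ sets $G^{(k)}+\supp(g)$. The optimum is denoted by $\rho^{\csts}_{d,k}$.

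\section{Convergence rates in the sparse order}\label{rates}

\subsection{One ball or one sphere}
We call $\nu\coloneqq\max\{|\b|-|\g|:(\b,\g)\in\supp(f)\}$ the \emph{phase degree} of $f$.

\begin{theorem}\label{up-one}
Suppose that the only constraint of \eqref{cpop} is the ball $1-u\ge0$ or the sphere $1-u=0$. If $k\ge12d$, then
\[
\rho_d-\rho^{\ts}_{d,k}\le\frac{110\,\nu^2}{k^2}\,\Delta_d.
\]
\end{theorem}

A certificate for $h=f-\rho$ is now a solution $\sigma\in\HH_{d-1}$ of
\begin{equation}\label{sub}
\sigma\preceq h+u\sigma,
\end{equation}
with $\sigma\succeq0$ in the case of the ball. We treat \eqref{sub} as a Riccati inequality and iterate Schur complements, as is classical for such equations \cite{AMT}. The point is that each iteration costs only two sparse orders. The first statement of the next lemma is the usual description of the shorted operator \cite{And}. Let $G_1^{(0)}$ be the equality relation.

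\begin{lemma}\label{short}
Let $q\in\HH_d$. If the set $\{p\in\HH_{d-1}\mid p\preceq q\}$ is nonempty, then it has a greatest element $S(q)$. If moreover $q=h+up$ with $\supp(h)\subseteq\CC^{(0)}$ and $\supp(p)\subseteq G_1^{(s)}$, then $\supp(S(q))\subseteq G_1^{(s+2)}$.
\end{lemma}
\begin{proof}
Write $q=\left[\begin{smallmatrix}A&B\\B^*&D\end{smallmatrix}\right]$, with $A$ indexed by $\N^n_{d-1}$. An element $p'\in\HH_{d-1}$ satisfies $p'\preceq q$ if and only if $D\succeq0$, the range of $B^*$ lies in that of $D$, and $p'\preceq A-BD^{\dagger}B^*$. So $S(q)=A-BD^{\dagger}B^*$.

In the second statement, $\supp(q)\subseteq\CC^{(s)}\subseteq G_0^{(s+1)}$. Thus $q$ is block diagonal for $G_0^{(s+1)}$, and the formula shows that $S(q)$ is too. Hence $\supp(S(q))\subseteq\CC^{(s+1)}$. Since $g_1$ has a constant term, \eqref{gen} gives the claim.
\end{proof}

Let $R\ge1$ be an integer and $T\coloneqq R+d-1$. For $t,j\in\Z$ define
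\[
\vartheta(t)\coloneqq\frac{\pi}{2}\min\Big\{1,\max\Big\{0,\frac tR\Big\}\Big\},\qquad\omega(t)\coloneqq e^{\ii\vartheta(t)},
\]
\[
\kappa(j)\coloneqq1-\frac1{2T}\sum_{t\in\Z}|\omega(t+j)-\omega(t)|^2.
\]
Let $K$ be the operator that multiplies the coefficient of $\z^{\b}\bar{\z}^{\g}$ by $\kappa(|\b|-|\g|)$. It fixes constants. We show that it turns polynomials with a dense certificate into polynomials with a sparse one. Step 2 of the proof is an algebraic form of the IMS localization formula \cite[Section 3.1]{CFKS}.

\begin{proposition}\label{transfer}
Let $h\in\HH_d$ satisfy $\supp(h)\subseteq\CC^{(0)}$ and have a certificate \eqref{sub}. If $k\ge4T-1$, then $L_{\y}(Kh)\ge0$ for every feasible $\y$ of $(\mathrm{Q}^{\ts}_{d,k})$.
\end{proposition}
\begin{proof}
\emph{Step 1: a sparse polynomial above $\sigma$.} Choose a diagonal $p_0\in\HH_{d-1}$ with $p_0\succeq\sigma$, and put $p_{t+1}\coloneqq S(h+up_t)$. If $p_t\succeq\sigma$, then $\sigma\preceq h+up_t$, so $p_{t+1}$ is defined and $p_{t+1}\succeq\sigma$. By Lemma \ref{short}, $\supp(p_t)\subseteq G_1^{(2t)}$.

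\emph{Step 2: a path from $\sigma$ back to $p_T$.} Let $D_t$ multiply the $(\b,\g)$ coefficient of a polynomial by $\sin\vartheta(t-|\b|)\sin\vartheta(t-|\g|)$. Define $D_t'$ in the same way with cosines. Both maps are congruences of the coefficient matrix, so they preserve $\preceq$. They also satisfy $D_{t+1}(up)=uD_tp$ and $D'_{t+1}(up)=uD'_tp$. Put
\[
r_t\coloneqq D_tp_t+D'_t\sigma,\qquad h_t\coloneqq D_th+D'_th.
\]
Apply $D_{t+1}$ to $p_{t+1}\preceq h+up_t$, apply $D'_{t+1}$ to \eqref{sub}, and add. This gives
\begin{equation}\label{path}
r_{t+1}\preceq h_{t+1}+ur_t.
\end{equation}
For $|\b|\le d-1$ we have $\vartheta(-|\b|)=0$ and $\vartheta(T-|\b|)=\pi/2$. Hence $r_0=\sigma$ and $r_T=p_T$. Moreover,
\[
(h_t)_{\b,\g}=\Big(1-\tfrac12\big|\omega(t-|\b|)-\omega(t-|\g|)\big|^2\Big)h_{\b,\g}.
\]
For $|\b|,|\g|\le d$, the squared difference vanishes unless $1\le t\le T$. Therefore $\frac1T\sum_{t=1}^Th_t=Kh$. Also $\supp(h_t)\subseteq\CC^{(0)}$.

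\emph{Step 3: a sparse path that ends above its start.} Put $q_0\coloneqq p_T$ and $q_{t+1}\coloneqq S(h_{t+1}+uq_t)$. We have $q_0\succeq\sigma=r_0$. By \eqref{path} and induction, every $q_t$ is defined and $q_t\succeq r_t$. In particular $q_T\succeq r_T=q_0$. With $\tilde q\coloneqq\frac1T\sum_{t=0}^{T-1}q_t$, we get
\[
\tilde q\preceq\frac1T\sum_{t=1}^{T}q_t\preceq Kh+u\tilde q .
\]
So $Kh=\tilde\sigma+(1-u)\tilde q$ with $\tilde\sigma\succeq0$.

By Lemma \ref{short}, $\supp(\tilde q)\subseteq G_1^{(4T-2)}$. By \eqref{chain}, $\supp(\tilde\sigma)\subseteq G_0^{(4T-1)}$, and so $L_{\y}(\tilde\sigma)\ge0$. For the ball we have $q_t\succeq r_t\succeq0$, which gives $L_{\y}((1-u)\tilde q)\ge0$. For the sphere the localizing matrix vanishes on $G_1^{(k)}=G_2^{(k)}$, which gives $L_{\y}((1-u)\tilde q)=0$.
\end{proof}

It remains to remove $K$. As in the polynomial kernel method \cite{FF}, we show that it is close to the identity. Here this is a question about one angle only.

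\begin{proof}[Proof of Theorem \ref{up-one}]
Take $T=\lfloor(k+1)/4\rfloor$ and $R=T-d+1$. Then $T\ge3d$, $T\ge5k/24$ and $R\ge2T/3$. Let $\y$ be feasible for $(\mathrm{Q}^{\ts}_{d,k})$. Put $f_\phi\coloneqq f(e^{\ii\phi}\z,e^{-\ii\phi}\bar{\z})$ and
\[
\varphi(\phi)\coloneqq L_{\y}(f_\phi)-\tfrac12(\rho_d+\rho_d^+).
\]
This is a real trigonometric polynomial of degree at most $\nu$. Let $K$ act on it by multiplying the $j$th Fourier coefficient by $\kappa(j)$.

Rotations preserve supports and certificates. So Proposition \ref{transfer} applies to $f_\phi-\rho$ for all $\rho<\rho_d$, and to $\rho'-f_\phi$ for all $\rho'>\rho_d^+$. It follows that $\|K\varphi\|_\infty\le\Delta_d/2$.

Let $\Omega(\theta)\coloneqq\sum_t(\omega(t+1)-\omega(t))e^{\ii t\theta}$. By Parseval's identity,
\[
1-\kappa(j)=\frac1{2T}\int_{-\pi}^{\pi}\frac{1-\cos j\theta}{1-\cos\theta}\,|\Omega(\theta)|^2\,\frac{d\theta}{2\pi},
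\qquad\int_{-\pi}^{\pi}|\Omega|^2\,\frac{d\theta}{2\pi}\le\frac{\pi^2}{4R}.
\]
The multiplier $1-\cos j\theta$ sends $\varphi$ to $\varphi-\frac12\varphi(\cdot+\theta)-\frac12\varphi(\cdot-\theta)$. By Bernstein's inequality, the sup norm of this function is at most $\frac12\theta^2\|\varphi''\|_\infty\le\frac12\theta^2\nu^2\|\varphi\|_\infty$. Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$, we obtain
\[
\|\varphi-K\varphi\|_\infty\le\eta\|\varphi\|_\infty,\qquad\eta\coloneqq\frac{\pi^4\nu^2}{32\,TR}\le\frac{4.57\,\nu^2}{T^2}\le0.51.
\]
Hence $\|\varphi\|_\infty\le\Delta_d/(2-2\eta)$. Evaluating at $\phi=0$ gives
\[
\rho_d-L_{\y}(f)\le\frac{\eta}{2-2\eta}\,\Delta_d\le\frac{4.57}{0.98}\Big(\frac{24}{5}\Big)^2\frac{\nu^2}{k^2}\,\Delta_d\le\frac{110\,\nu^2}{k^2}\,\Delta_d.\qedhere
\]
\end{proof}

\subsection{General constraints}
With several multipliers, Lemma \ref{short} no longer applies. We work instead on the moment side and average the truncations of $\y$ at the earlier sparse orders. The error is controlled by the following lemma. It is a relative of the logarithmic bound for triangular truncation \cite{KP} and of the estimates for noncommutative martingale transforms \cite{Ran}. We give an elementary proof.

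\begin{lemma}\label{schur}
Let $E_0\subseteq\cdots\subseteq E_s$ be equivalence relations on a finite set $X$, where $E_0$ is equality and all classes have size at most $b$. Let $E$ be a union of some of the sets $E_t\setminus E_{t-1}$, $t\in[s]$. Then $\|B_E\circ Y\|_1\le3\log_2b\,\|Y\|_1$ for every $Y\in\C^{X\times X}$.
\end{lemma}
\begin{proof}
Keeping the diagonal blocks of a matrix does not increase the trace norm. So the norm of a block diagonal Hadamard multiplier is at most the largest norm of its blocks. It thus suffices to prove the bound $3\log_2|X|$ when $X$ is a single class of $E_s$. We use induction on $|X|$. If $|X|=1$, then $E$ is empty.

Otherwise, let $t\ge1$ be the least index such that $E_t$ has a class $C$ with $|C|>|X|/2$. Partition $X$ into $X\setminus C$ and the $E_{t-1}$-classes $C_1,\ldots,C_q$ contained in $C$. Each part has size at most $|X|/2$. We split $B_E$ into three pieces.

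The diagonal blocks of this partition have norm at most $3\log_2|X|-3$, by induction. The piece between distinct $C_i$ is either zero or $B_{C\times C}-\sum_iB_{C_i\times C_i}$, so it has norm at most $2$. Finally, let $x\in C$ and $x'\notin C$. The first relation of the chain containing $(x,x')$ does not depend on $x$. The last piece is therefore $B_{C\times C'}+B_{C'\times C}$ for some $C'\subseteq X\setminus C$. After a permutation of the columns, it keeps two rectangular diagonal blocks, so it has norm at most $1$.
\end{proof}

For a constraint $g_j$ with coefficients $g_{j,\b,\g}$, put $\hat g_j\coloneqq\sum_{\b,\g}|g_{j,\b,\g}|\,|\z^{\b}|^2$.

\begin{theorem}\label{up-gen}
Let $k\ge3$. Suppose that \eqref{cert} holds, and that $\sigma_j\preceq\theta_j$ for diagonal polynomials $\theta_j\in\HH_{d-d_j}$, $j\in[m]$. Then every feasible $\y$ of $(\mathrm{Q}^{\ts}_{d,k})$ satisfies
\[
L_{\y}(f)\ge\rho-\frac{6\log_2b}{k-2}\sum_{j=1}^mL_{\y}(\theta_j\hat g_j).
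\]
\end{theorem}
\begin{proof}
All sums over $t$ run from $2$ to $k-1$. Let $Y\coloneqq B_{G_0^{(k)}}\circ\M_d(\y)\succeq0$, and define $\tilde{\y}$ by
\[
\M_d(\tilde{\y})\coloneqq\frac1{k-2}\sum_tB_{G_0^{(t)}}\circ Y\succeq0.
\]
Then $L_{\tilde{\y}}(f-\rho)=L_{\y}(f)-\rho$ and $L_{\tilde{\y}}(\sigma_0)\ge0$. It remains to bound $L_{\tilde{\y}}(\sigma_jg_j)$ from below for a fixed $j\in[m]$.

Put $E_t\coloneqq G_j^{(t)}$. For $\pi=(\b',\g')\in\supp(g_j)$, with $\b,\g$ ranging over $\N^n_{d-d_j}$, put
\[
Y^{\pi}\coloneqq(Y_{\b+\b',\g+\g'})_{\b,\g},\qquad E^{\pi}_t\coloneqq\{(\b,\g)\mid(\b+\b',\g+\g')\in G_0^{(t)}\}.
\]
By \eqref{chain}, $\y$ and $Y$ agree on $E_t+\pi$ for $t\le k-1$. Hence
\begin{equation}\label{split}
(k-2)\,\M_{d-d_j}(g_j\tilde{\y})=\sum_tB_{E_t}\circ\M_{d-d_j}(g_j\y)+\sum_{\pi}g_{j,\pi}\,Z^{\pi}\circ Y^{\pi},
\end{equation}
where $Z^{\pi}\coloneqq\sum_t(B_{E_t^{\pi}}-B_{E_t})$. The first sum in \eqref{split} is positive semidefinite.

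For $t\ge2$, the pair $(\g+\b',\g+\g')$ lies in $\CC^{(1)}\subseteq G_0^{(t)}$. So $E_t^{\pi}$ is the pullback of $G_0^{(t)}$ under the injection $\b\mapsto\b+\b'$. In particular it is an equivalence relation with classes of size at most $b$. By \eqref{chain} and \eqref{gen}, $E_t\subseteq E^{\pi}_{t+1}$ and $E_t^{\pi}\subseteq E_{t+1}$. With $F_t\coloneqq E_t\cap E_t^{\pi}$, we therefore have two chains
\[
F_2\subseteq E_2\subseteq F_3\subseteq E_3\subseteq\cdots,\qquad F_2\subseteq E^{\pi}_2\subseteq F_3\subseteq E^{\pi}_3\subseteq\cdots.
\]
Lemma \ref{schur} applies to $\sum_t(B_{E_t}-B_{F_t})$ and to $\sum_t(B_{E^{\pi}_t}-B_{F_t})$. Thus the multiplier $Z^{\pi}$ has norm at most $6\log_2b$.

Write $\theta_j=W^2$ and $\sigma_j=WUW$ as matrices, with $W$ nonnegative diagonal and $0\preceq U\preceq I$. The pairing of $\sigma_j$ with $Z^{\pi}\circ Y^{\pi}$ has modulus at most $\|Z^{\pi}\circ(WY^{\pi}W)\|_1$. Since $Y$ is a Gram matrix,
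\[
\|WY^{\pi}W\|_1\le\tfrac12L_{\y}(\theta_j|\z^{\b'}|^2)+\tfrac12L_{\y}(\theta_j|\z^{\g'}|^2).
\]
Now pair \eqref{split} with $\sigma_j$ and use $|g_{j,\b',\g'}|=|g_{j,\g',\b'}|$. This yields
\[
(k-2)L_{\tilde{\y}}(\sigma_jg_j)\ge-6\log_2b\;L_{\y}(\theta_j\hat g_j).\qedhere
\]
\end{proof}

\begin{corollary}\label{up-multi}
Suppose that the constraints are $m\ge2$ balls with $I_1\cup\cdots\cup I_m=[n]$. If $k\ge3$, then
\[
\rho_d-\rho^{\ts}_{d,k}\le\frac{24\,m^d\log_2b}{k-2}\,\Delta_d\le\frac{24\,d\,m^d\log_2(n+1)}{k-2}\,\Delta_d.
\]
\end{corollary}
\begin{proof}
Let $\rho<\rho_d$, $\rho'>\rho_d^+$ and $\delta\coloneqq\rho'-\rho$. Take certificates $(\sigma_j)$ for $f-\rho$ and $(\sigma'_j)$ for $\rho'-f$, and put $\Sigma\coloneqq\sum_{j\ge1}(\sigma_j+\sigma_j')$. Adding the two certificates gives
\[
\Sigma\preceq\delta+\sum_{j\ge1}u_j(\sigma_j+\sigma'_j)\preceq\delta+u\Sigma.
\]
By iteration, $\Sigma\preceq\theta+u^d\Sigma$ with $\theta\coloneqq\delta(1+u+\cdots+u^{d-1})$. The principal submatrix of $u^d\Sigma$ indexed by $\N^n_{d-1}$ is zero. Hence $\sigma_j\preceq\Sigma\preceq\theta$ for $j\in[m]$.

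Let $\y$ be feasible for $(\mathrm{Q}^{\ts}_{d,k})$. By \eqref{diag}, $L_{\y}(u^r)\le m^r$ for $r<d$. Since $\hat g_j=1+u_j$, also $L_{\y}(\theta\hat g_j)\le2L_{\y}(\theta)\le4m^{d-1}\delta$. Apply Theorem \ref{up-gen} and let $\rho\to\rho_d$, $\rho'\to\rho_d^+$. Finally, $b\le(n+1)^d$.
\end{proof}

\subsection{Correlative-term sparsity}
When there are many small balls, an entrywise estimate removes the dependence on $m$.

\begin{theorem}\label{up-cs}
In the correlative setting of Section \ref{balls}, for $k\ge2$,
\[
\rho^{\cs}_d-\rho^{\csts}_{d,k}\le\frac{2(d+1)\,b}{k-1}\,\Delta^{\cs}_d,
\]
and $b\le\binom{w+d}{d}$ if every clique has at most $w$ variables.
\end{theorem}
\begin{proof}
Let $\y$ be feasible at sparse order $k$. Let $\y^t$ agree with $\y$ on $\CC^{(t)}$ and vanish elsewhere, and put $\tilde{\y}\coloneqq\frac1{k-1}\sum_{t=1}^{k-1}\y^t$. Fix a clique $I_l$ and $g\in\{1,g_l\}$. Write $\M(g\y)$ for the corresponding submatrix and $G^{(t)}$ for its relations. Define $Z$ by
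\[
(k-1)\,\M(g\tilde{\y})=\sum_{t=1}^{k-1}B_{G^{(t)}}\circ\M(g\y)+Z .
\]
The sum is positive semidefinite. Since $g$ is diagonal, $Z_{\b\g}=\sum_{\a}n_{\a}\,g_{\a,\a}\,y_{\b+\a,\g+\a}$. Here $n_{\a}$ counts the $t\in[k-1]$ with $(\b+\a,\g+\a)\in\CC^{(t)}$ and $(\b,\g)\notin G^{(t)}$.

Let $g_{\a,\a}\ne0$. By \eqref{gen}, $n_{\a}\le1$. If $n_{\a}=1$, then $(\b,\g)\in G^{(k)}$, and $\b+\a$, $\g+\a$ lie in one block of $\M_d(\y,I_l)$ at sparse order $k$. In that case $|y_{\b+\a,\g+\a}|^2\le y_{\b+\a,\b+\a}\,y_{\g+\a,\g+\a}$. By the Cauchy--Schwarz inequality and \eqref{diag},
\[
|Z_{\b\g}|\le2\sqrt{y_{\b,\b}\,y_{\g,\g}}.
\]
As $Z$ is block diagonal with blocks of size at most $b$, we get $Z\succeq-2b\diag(y_{\b,\b})$.

Let $\y^{\circ}$ be the diagonal sequence with $y^{\circ}_{\b,\b}\coloneqq(1-\frac{|\b|}{d+1})y_{\b,\b}$. By \eqref{diag}, $\M(g\y^{\circ})\succeq\frac1{d+1}\diag(y_{\b,\b})$. So with $\eta\coloneqq2(d+1)b/(k-1)$, both $\y^{\circ}$ and $(\tilde{\y}+\eta\y^{\circ})/(1+\eta)$ are feasible for $(\mathrm{Q}^{\cs}_d)$. Since $L_{\tilde{\y}}(f)=L_{\y}(f)$, we conclude that
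\[
(1+\eta)\rho^{\cs}_d\le L_{\y}(f)+\eta(\rho^{\cs}_d+\Delta^{\cs}_d).\qedhere
\]
\end{proof}

\section{Worst-case examples}\label{examples}
Each example contains an inconsistency that lies far from the place where the relevant blocks start to grow. The chain-shaped hard instances for first-order methods \cite[Section 2.1]{Nes} follow the same principle.

\subsection{Common tools}\label{tools}
In this section all constraints are balls or the sphere. We first bound the growth of the blocks.

\begin{lemma}\label{barrier}
Let $\sim_0\,\subseteq\,\sim_1\,\subseteq\cdots$ be equivalence relations on the monomials of degree at most $d$. Suppose that:
\begin{enumerate}
\item[(a)] $\z^{\b}\sim_0\z^{\g}$ for all $(\b,\g)\in\supp(f)$;
\item[(b)] for all monomials $\mm,\mm'$ of degree less than $d$ and every variable $c$,
\[
\mm\sim_\tau\mm'\ \Rightarrow\ c\,\mm\sim_{\tau+1}c\,\mm',\qquad c\,\mm\sim_\tau c\,\mm'\ \Rightarrow\ \mm\sim_{\tau+1}\mm'.
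\]
\end{enumerate}
Then, in both hierarchies, every block at sparse order $k$ lies in a class of $\sim_{2k}$.
\end{lemma}
\begin{proof}
By (a), $\CC^{(0)}$ is contained in $\sim_0$. Suppose that $\CC^{(k-1)}$ is contained in $\sim_{2k-2}$. By \eqref{gen} and the second implication in (b), all relations at sparse order $k$ are contained in $\sim_{2k-1}$. By the first implication, $\CC^{(k)}$ is contained in $\sim_{2k}$.
\end{proof}

\noindent{\bf Sites.} Let $V$ be a finite-dimensional coordinate space over $\F_2$, with the usual dot product. A \emph{site} $a$ is a family of variables $(x_{a,\xi})_{\xi\in V}$. Its \emph{Fourier coordinates} are
\[
s_{a,v}\coloneqq|V|^{-1/2}\sum_{\xi\in V}(-1)^{v\cdot\xi}x_{a,\xi}\qquad(v\in V).
\]
Our problems consist of sites and some further scalar variables, and no ball splits a site. The blocks are always computed in the original variables $x_{a,\xi}$. The balls and the relaxations $(\mathrm{Q}_d)$, $(\mathrm{Q}^{\cs}_d)$ keep their form in Fourier coordinates, because the change of variables is unitary.

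For a feasible $\y$ of these two relaxations, put $\|p\|^2\coloneqq L_{\y}(|p|^2)$. If $c$ is a scalar variable or a Fourier coordinate, and $p$ is holomorphic of degree less than $d$, then the ball containing $c$ gives
\begin{equation}\label{contr}
\|c\,p\|\le\|p\|.
\end{equation}
In $(\mathrm{Q}^{\cs}_d)$ this holds when $c$ and $p$ belong to one clique.

\smallskip
\noindent{\bf Test sequences.} Take disjoint groups of monomials in the scalar variables and Fourier coordinates, each group with a positive weight. The group $\{1\}$ with weight $1$ is always included. Define $L_{\y}(\mm\overline{\mm'})$ to be the weight if $\mm$ and $\mm'$ lie in the same group, and $0$ in all other cases. Then $\M_d(\y)\succeq0$.

In each of our groups, the monomials are pairwise coprime and at most one has degree less than $d$. So the localizing matrix of a ball is diagonal in Fourier coordinates. Its entry at $\mm$ is $\|\mm\|^2-\sum_c\|c\,\mm\|^2$, where $c$ runs over the coordinates of the ball.

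Let $\mm$ be a monomial in the scalar variables and $v\ne0$. A \emph{defect at $(\mm,a,v)$} is a diagonal matrix with entry $\mu$ at $\mm s_{a,0}$, entry $-\mu$ at $\mm s_{a,v}$, and no other nonzero entry. In the original variables it is supported on the pairs $(\mm x_{a,\xi},\mm x_{a,\xi'})$, where its entries are
\begin{equation}\label{defect}
\mu\,|V|^{-1}\big(1-(-1)^{v\cdot(\xi+\xi')}\big).
\end{equation}
Suppose that all localizing matrices are positive semidefinite apart from one defect, and that \eqref{defect} vanishes on $\sim_{2k}$. Then $\y$ is feasible at sparse order $k$ by Lemma \ref{barrier}.

\subsection{One ball or one sphere}
\begin{theorem}\label{low-one}
Let $1\le\nu\le d/2$ and $k\ge\nu$. There is $f\in\HH_d$ of phase degree $\nu$, in at most $21k/\nu$ variables, such that on the ball and on the sphere
\[
\rho_d-\rho^{\ts}_{d,k}\ge\frac{\nu^2}{392\,k^2}\,\Delta_d>0.
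\]
\end{theorem}
\begin{proof}
Put $M\coloneqq\lfloor2k/\nu\rfloor+1$, $N\coloneqq2M+1\le7k/\nu$ and $j_0\coloneqq d-1-\nu\ge0$. Take $V=\F_2$. For each integer $a\in[-M,M]$ take a site $a$ and a scalar variable $w_a$, so that $n=3N$. Let $m_{a,v}\coloneqq w_a^{j_0}s_{a,v}$ and $W\coloneqq\sum_{a,v}|m_{a,v}|^2$. Define $f\coloneqq P-W/N^2$, where
\begin{multline*}
P\coloneqq|m_{-M,1}|^2+|m_{M,0}|^2\\
+\sum_{v\in V}\sum_{a=-M}^{M-1}\Big(|m_{a,v}|^2+|m_{a+1,v}|^2-2\Re\big(w_a^{\nu}m_{a,v}\bar m_{a+1,v}\big)\Big).
\end{multline*}
The phase degree is $\nu$. The function $f$ is not constant on the sphere, so $\Delta_d>0$.

\emph{The dense relaxation.} By \eqref{contr}, the value of $L_{\y}$ on a bracket in $P$ lies between $(\|m_{a,v}\|-\|m_{a+1,v}\|)^2$ and $2\|m_{a,v}\|^2+2\|m_{a+1,v}\|^2$. For each $v$, the polynomial $P$ contains one end term, and $\|m_{a,v}\|$ is the sum of that end value and at most $2M$ consecutive differences. The Cauchy--Schwarz inequality now gives
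\[
L_{\y}(W)/N^2\le L_{\y}(P)\le4L_{\y}(W).
\]
Let $\mu_j\coloneqq\sum_{a,v}\|w_a^js_{a,v}\|^2$, which is nonincreasing in $j$. Let $\lambda_0\coloneqq1$ and $\lambda_j\coloneqq\sum_a\|w_a^j\|^2$ for $j\ge1$. The ball gives $\lambda_j\ge\lambda_{j+1}+\mu_j$. Summing over $0\le j\le j_0$, we find $L_{\y}(W)=\mu_{j_0}\le1/(d-\nu)\le2/d$. Hence $0\le\rho_d\le\rho_d^+\le8/d$.

\emph{The blocks.} Define the position of $(a,j)$ to be $\nu a+j-j_0$. Call $(a,j)$ active at time $\tau$ if its position has absolute value at least $M\nu-\tau$. Consider two monomials with the same exponents $j_a$ of the variables $w_a$. We call them $\approx_\tau$-equivalent if they become equal after $x_{a,0}$ and $x_{a,1}$ are identified for all active $(a,j_a)$. Multiplication by a variable changes each position by at most $1$, so these relations satisfy (b).

Let $\sim_\tau$ be generated by $\approx_\tau$ and the links $w_a^{d-1}x_{a,\xi}\sim_\tau w_{a+1}^{j_0}x_{a+1,\xi}$. The pairs $(a,d-1)$ and $(a+1,j_0)$ have the same position. So, up to order, the only new pairs have the form $(w_a^{d-1}x_{a,\xi},\,w_{a+1}^{j_0}x_{a+1,\xi'})$. Such monomials are coprime and one of them has degree $d$, so they never occur in a hypothesis of (b). Thus $\sim_\tau$ satisfies (b).

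It also satisfies (a). Indeed, the end terms have positions $\pm M\nu$, and $\sum_vs_{a,v}\bar s_{a',v}=\sum_\xi x_{a,\xi}\bar x_{a',\xi}$ for all $a,a'$. Since $2k<M\nu$, we have
\begin{equation}\label{apart}
w_0^{j_0}x_{0,0}\not\sim_{2k}w_0^{j_0}x_{0,1}.
\end{equation}

\emph{The test sequence.} Let $\mu\coloneqq1/(Nd)$. Put $v(a,j)\coloneqq0$ if $a<0$, or if $a=0$ and $j\le j_0$. Put $v(a,j)\coloneqq1$ otherwise. Give weight $(d-j)\mu$ to $w_a^j$ for $1\le j<d$, and weight $\mu$ to $w_a^js_{a,v(a,j)}$ for $0\le j<d$. Each of these monomials is alone in its group, except for the groups
\[
\{w_a^{d-1}s_{a,v},\ w_{a+1}^{j_0}s_{a+1,v}\},\qquad v=v(a,d-1)=v(a+1,j_0).
\]
The localizing matrix has entry $1-Nd\mu=0$ at $1$, entry $(d-j)\mu-(d-j-1)\mu-\mu=0$ at $w_a^j$, and entry $\|w_a^js_{a,v}\|^2-\|w_a^{j+1}s_{a,v}\|^2$ at $w_a^js_{a,v}$. Its other entries vanish. So it equals a defect at $(w_0^{j_0},0,1)$.

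By \eqref{apart} this matrix vanishes on all blocks, and $\y$ is feasible for the ball and for the sphere. We have $L_{\y}(P)=0$ and $L_{\y}(W)=1/d$. Therefore
\[
\rho_d-\rho^{\ts}_{d,k}\ge\frac1{dN^2}\ge\frac{\Delta_d}{8N^2}\ge\frac{\nu^2}{392\,k^2}\,\Delta_d.\qedhere
\]
\end{proof}

\begin{remark}
If $d\ge2$ and $d/2<\nu\le d$, apply Theorem \ref{low-one} with $\lfloor d/2\rfloor\ge\nu/3$. So for all $d\ge2$, $1\le\nu\le d$ and $k\ge12d$, the worst relative error over objectives of phase degree at most $\nu$ is $\Theta(\nu^2/k^2)$, with absolute constants.
\end{remark}

\subsection{Small cliques}
From now on $d=2$. We declare certain pairs of sites to be \emph{bonds}. To a bond $aa'$ we attach
\[
\Pi_{aa'}\coloneqq\sum_{v\in V}\big(|s_{a,v}|^2+|s_{a',v}|^2-2|s_{a,v}s_{a',v}|^2\big).
\]
With $\psi_a(v)\coloneqq\|s_{a,v}\|$, inequality \eqref{contr} gives
\begin{equation}\label{bond}
\sum_v|\psi_a(v)^2-\psi_{a'}(v)^2|\le L_{\y}(\Pi_{aa'})\le\sum_v\big(\psi_a(v)^2+\psi_{a'}(v)^2\big).
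\end{equation}
In the original variables,
\begin{equation}\label{bondx}
\sum_v|s_{a,v}s_{a',v}|^2=\frac1{|V|}\sum_{\xi+\xi'=\zeta+\zeta'}x_{a,\xi}x_{a',\xi'}\bar x_{a,\zeta}\bar x_{a',\zeta'}.
\end{equation}

Suppose that each site and each bond carries a subspace $H_a(\tau)$ or $H_{aa'}(\tau)$ of $V$, increasing in $\tau$. Suppose also that, for either end $a$ of each bond $aa'$,
\begin{equation}\label{lip}
H_a(\tau)\subseteq H_{aa'}(\tau+1),\qquad H_{aa'}(\tau)\subseteq H_a(\tau+1).
\end{equation}
We then define $\sim_\tau$ by the following rules, with all remaining classes being singletons:
\begin{enumerate}
\item[(i)] $x_{a,\xi}\sim_\tau x_{a,\zeta}$ if $\xi+\zeta\in H_a(\tau)$;
\item[(ii)] on a bond, $x_{a,\xi}x_{a',\xi'}\sim_\tau x_{a,\zeta}x_{a',\zeta'}$ if $\xi+\xi'+\zeta+\zeta'\in H_{aa'}(\tau)$;
\item[(iii)] two other quadratic monomials are equivalent if their factors are equivalent, in some order.
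\end{enumerate}
Condition (b) holds by \eqref{lip} for products on a bond, and by (iii) for all other products. By \eqref{bondx}, the support of each $\Pi_{aa'}$ is contained in $\sim_0$.

\begin{theorem}\label{low-cs}
For every $k\ge1$ there is a problem with cliques of four variables and one ball per clique such that
\[
\rho^{\cs}_2-\rho^{\csts}_{2,k}\ge\frac{\Delta^{\cs}_2}{4k+8}>0.
\]
\end{theorem}
\begin{proof}
Take $V=\F_2$, $M\coloneqq k+1$ and sites $-M,\ldots,M$. Each pair of consecutive sites is a bond and a clique. Put $W\coloneqq\sum_{a,v}|s_{a,v}|^2$ and
\[
P\coloneqq|s_{-M,1}|^2+|s_{M,0}|^2+\sum_{a=-M}^{M-1}\Pi_{a,a+1},\qquad f\coloneqq P-\frac{W}{2M+1}.
\]
In $(\mathrm{Q}^{\cs}_2)$, telescoping \eqref{bond} gives $\sum_v\psi_a(v)^2\le L_{\y}(P)$ for every $a$. Each of the $2M+2$ terms of $P$ has value at most $1$. Hence $\rho_2^{\cs}\ge0$ and $0<\Delta_2^{\cs}\le2M+2$.

Give position $2a$ to the site $a$ and position $2a+1$ to the bond between $a$ and $a+1$. Let the subspace at position $q$ and time $\tau$ be $V$ if $|q|\ge2M-\tau$, and $0$ otherwise. Then \eqref{lip} and (a) hold, and $H_0(2k)=0$.

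For the test sequence, use singleton groups of weight $1/2$. The monomials are $s_{a,0}$ for $a\le0$, $s_{a,1}$ for $a>0$, $s_{a,0}s_{a+1,0}$ for $a<0$, and $s_{a,1}s_{a+1,1}$ for $a\ge0$. The localizing matrix of the clique formed by the sites $0$ and $1$ is a defect at $(1,0,1)$, and the other localizing matrices vanish. So $\y$ is feasible at sparse order $k$. It has $L_{\y}(P)=0$ and $L_{\y}(f)=-1/2$, which proves the claim.
\end{proof}

\subsection{Two balls}
To gain the logarithm, we make the blocks travel about $r$ times around a cycle before they reach the defect. The dense relaxation must detect the defect with a margin independent of $r$. An expander provides this margin.

Let $r\ge2$ and $V=\F_2^r\times\F_2^r$. Let $J$ be the shift with $J\e_i=\e_{i+1}$ for $i<r$ and $J\e_r=0$. Define the invertible linear maps
\[
A_1(\xi',\xi'')\coloneqq(\xi'',\xi'+J\xi''),\qquad A_2(\xi',\xi'')\coloneqq(\xi'',\xi'+\xi''),\qquad A_3\coloneqq I.
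\]
Put $\xi_*\coloneqq(\e_1,0)$, $v_*\coloneqq(0,\e_r)$, $U\coloneqq\{v\mid v\cdot\xi_*=1\}$, and
\[
\pi_1(v)\coloneqq A_1^Tv,\qquad\pi_2(v)\coloneqq A_2^Tv,\qquad\pi_3(v)\coloneqq v+v_*.
\]
The next lemma is a finite version of the ping-pong proof of relative property (T) due to Burger \cite{Bur} and Shalom \cite{Sha}. We write $|\cdot|_2$ for the Euclidean norm on $\R^V$.

\begin{lemma}\label{exp}
Every $\psi\in\R^V$ satisfies
\[
|\psi|_2\le130\max\Big\{|\psi1_U|_2,\ \max_{j\in[3]}|\psi-\psi\circ\pi_j|_2\Big\}.
\]
\end{lemma}
\begin{proof}
We may assume that $|\psi|_2=1$ and $\delta\coloneqq\max_j|\psi-\psi\circ\pi_j|_2\le1/130$. Let $\hat\psi$ be the unitary Fourier transform. Then $\lambda\coloneqq\hat\psi^2$ is a probability measure on $V$.

For $j=1,2$, the transform of $\psi\circ\pi_j$ is $\hat\psi\circ A_j^{-1}$. Hence $|\lambda(A_jX)-\lambda(X)|\le2\delta$ for all $X\subseteq V$. For $X_*\coloneqq\{\xi\mid\xi''_r=1\}$ we have $4\lambda(X_*)=|\psi-\psi\circ\pi_3|_2^2$, so $\lambda(X_*)\le\delta$.

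Split $V\setminus\{0\}$ into $X_{10},X_{01},X_{11}$ according to the last nonzero pair $(\xi'_i,\xi''_i)$. The map $A_1$ sends $(X_{01}\cup X_{11})\setminus X_*$ into $X_{01}$. Therefore $\lambda(X_{11})\le3\delta$. Since $A_2X_{01}=X_{11}$ and $A_2X_{11}=X_{10}$, the other two sets have measure at most $5\delta$ each. Thus $\lambda(\{0\})\ge1-13\delta\ge0.9$.

So $\psi$ is within $\sqrt{0.1}$ of a constant function of norm at least $\sqrt{0.9}$. As $U$ is half of $V$, we get $|\psi1_U|_2\ge\sqrt{0.45}-\sqrt{0.1}>1/130$.
\end{proof}

\begin{theorem}\label{low-two}
For all $r\ge2$ and $k\ge1$, there is a problem with $f\in\HH_2$ and two balls partitioning $n\le11k\,4^r$ variables, whose blocks at sparse order $k$ have size at most $16^r$, such that
\[
\rho_2-\rho^{\ts}_{2,k}\ge10^{-8}\min\Big\{1,\frac rk\Big\}\,\Delta_2>0.
\]
\end{theorem}
\begin{proof}
Put $\ell\coloneqq\lfloor k/(r-1)\rfloor+2$. Take a central site $o$ and three paths of $\ell$ further sites each. Consecutive sites on a path form bonds. Each path has two \emph{ports}, one at each end. A port $p$ consists of its end site $a_p$, a new scalar variable $w_p$, and an affine bijection $\pi_p(v)=A_p^Tv+v_p$. At the first end of path $j$ this bijection is the identity, and at the last end it is $\pi_j$. There are $n=(3\ell+1)4^r+6\le11k\,4^r$ variables.

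On each path, number the first port variable, the sites and the last port variable by $0,1,\ldots,\ell+1$. Put the items numbered $0$ or $1$ modulo $4$ in the first ball, together with $o$. Put the other items in the second ball. Then the two neighbors of each path site lie in different balls. Define
\[
\Gamma_p\coloneqq\sum_v\Big(|s_{a_p,v}|^2+|s_{o,\pi_p(v)}|^2-2\Re\big(w_ps_{a_p,v}\bar s_{o,\pi_p(v)}\big)\Big),
\]
\[
P\coloneqq\sum_{\text{bonds}}\Pi_{aa'}+\sum_{\text{ports}}\Gamma_p+\sum_{v\in U}|s_{o,v}|^2,\qquad f\coloneqq P-\frac{W}{400^2(3\ell+1)},
\]
where $W\coloneqq\sum_{a,v}|s_{a,v}|^2$.

\emph{The dense relaxation.} By \eqref{contr}, $L_{\y}(\Gamma_p)\ge|\psi_{a_p}-\psi_o\circ\pi_p|_2^2$. With \eqref{bond}, this shows that all terms of $P$ have nonnegative values. Let $\varepsilon\coloneqq L_{\y}(P)$. For sites $a,a'$ on the same path, telescoping \eqref{bond} gives
\[
|\psi_a-\psi_{a'}|_2^2\le\sum_v|\psi_a(v)^2-\psi_{a'}(v)^2|\le\varepsilon.
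\]
Going through both ports of path $j$, we find $|\psi_o-\psi_o\circ\pi_j|_2\le3\sqrt\varepsilon$. Also $|\psi_o1_U|_2\le\sqrt\varepsilon$. Lemma \ref{exp} gives $|\psi_o|_2\le390\sqrt\varepsilon$, and so $|\psi_a|_2\le392\sqrt\varepsilon$ for each of the $3\ell+1$ sites. Hence $\rho_2\ge0$.

In the other direction, $L_{\y}(\Gamma_p)\le2|\psi_{a_p}|_2^2+2|\psi_o|_2^2$. With \eqref{bond} this gives $L_{\y}(P)\le13L_{\y}(W)\le26$. Hence $0<\Delta_2\le26$.

\emph{The blocks.} Let $V_i$ consist of the pairs $(\xi',\xi'')$ supported on the first $i$ coordinates, so that $V_0=0$ and $V_i=V$ for $i\ge r$. Then $A_j^{\pm1}V_i\subseteq V_{i+1}$. Put $i(\tau)\coloneqq1+\lfloor\tau/(2\ell)\rfloor$. For $j\in[3]$, $0\le q\le2\ell$ and $\tau\ge0$, define
\[
H_{j,q}(\tau)\coloneqq V_{i(\tau-q)}+A_jV_{i(\tau-2\ell+q)}.
\]
Then $H_{j,q}(\tau)\subseteq H_{j,q'}(\tau+1)$ whenever $|q-q'|\le1$, and
\begin{equation}\label{ends}
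H_{j,0}(\tau)=V_{i(\tau)},\qquad H_{j,2\ell}(\tau)=A_jV_{i(\tau)}.
\end{equation}
Attach $H_{j,2t-1}$ to the $t$th site of path $j$, attach $H_{j,2t}$ to the bond after it, and attach $V_{i(\tau)}$ to $o$. Then \eqref{lip} holds.

We use the rules (i)--(iii) with one change. Give the label $\xi$ to $x_{o,\xi}$ and to the six monomials $w_px_{a_p,A_p\xi}$. Declare two labeled monomials $\sim_\tau$-equivalent exactly when their labels differ by an element of $V_{i(\tau)}$.

Let us check that (b) still holds. Two distinct labeled monomials have a common factor only if they come from the same port $p$, and that factor is $w_p$. By \eqref{ends}, $w_px_{a_p,\xi}\sim_\tau w_px_{a_p,\zeta}$ means that $\xi+\zeta\in H_{j,q}(\tau)$, where $q=0$ for a first port and $q=2\ell$ for a last port. The site $a_p$ has the adjacent position, so both implications in (b) hold.

Condition (a) follows from \eqref{bondx}, from $\xi_*\in V_1$, and from
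\[
\sum_vs_{a_p,v}\bar s_{o,\pi_p(v)}=\sum_\xi(-1)^{v_p\cdot\xi}x_{a_p,A_p\xi}\bar x_{o,\xi},\qquad\sum_{v\in U}|s_{o,v}|^2=\frac14\sum_\xi|x_{o,\xi}-x_{o,\xi+\xi_*}|^2.
\]
By Lemma \ref{barrier}, every block has size at most $\max\{|V|^2,7|V|\}=16^r$.

Let $a_*$ be the last site of the third path. Since $k<(r-1)\ell$, we have $i(2k)\le r-1$. As $A_3=I$, this gives
\begin{equation}\label{hidden}
H_{a_*}(2k)\subseteq V_{r-1}\subseteq\{\xi\mid v_*\cdot\xi=0\}.
\end{equation}

\emph{The test sequence.} All groups other than $\{1\}$ have weight $\mu\coloneqq1/(3\ell+7)$. The singletons are the variables $w_p$, the coordinates $s_{a,0}$ for $a\ne o$, and the products $s_{a,0}s_{a',0}$ for the bonds. One further group consists of $s_{o,0}$ and the six monomials $w_ps_{a_p,\pi_p^{-1}(0)}$. Note that $\pi_p^{-1}(0)=0$, except at the port of $a_*$, where it is $v_*$.

Exactly $3\ell+7$ coordinates carry weight, so both localizing matrices have a nonnegative entry at $1$. For each weighted coordinate, at most one coordinate in each ball multiplies it to a weighted monomial. So these entries are nonnegative too. The only negative entry is $-\mu$ at $s_{a_*,v_*}$, in the ball containing the port variable of $a_*$. In that ball the entry at $s_{a_*,0}$ is $\mu$, because the neighboring site lies in the other ball.

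Thus the localizing matrices are positive semidefinite apart from a defect at $(1,a_*,v_*)$. By \eqref{defect} and \eqref{hidden}, $\y$ is feasible at sparse order $k$. We have $L_{\y}(P)=0$ and $L_{\y}(W)=(3\ell+1)\mu$. Therefore
\[
\rho_2-\rho^{\ts}_{2,k}\ge\frac{1}{400^2(3\ell+7)}.
\]
Finally, $3\ell+7\le19\max\{1,k/r\}$, $\Delta_2\le26$, and $400^2\cdot19\cdot26<10^8$.
\end{proof}

\begin{corollary}
Consider problems with two balls covering all variables, at relaxation order $d=2$. The supremum of $(\rho_2-\rho^{\ts}_{2,k})/\Delta_2$ is
\begin{enumerate}
\item[(i)] $\Theta((\log b)/k)$ over problems with blocks of size at most $b$, if $b\ge256$ and $k\ge\log_2b$;
\item[(ii)] $\Theta((\log n)/k)$ over problems with at most $n$ variables, if $n$ is large and $\log_2n\le k\le\sqrt n$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Corollary \ref{up-multi}. For the lower bounds, apply Theorem \ref{low-two} with $r=\lfloor\log_{16}b\rfloor$ and with $r=\lfloor\log_4(n/(11k))\rfloor$, respectively.
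\end{proof}

\section{Conclusions}\label{cons}
We have quantified the accuracy that the sparse order buys in the complex TSSOS and CS-TSSOS hierarchies. On one ball or sphere, relative accuracy $\varepsilon$ is reached after $O(d+\nu/\sqrt{\varepsilon})$ steps in any dimension. With two balls at $d=2$, the worst-case rate is $(\log b)/k$. With cliques of bounded size it is $1/k$. Our lower bounds for several balls are proved at $d=2$ only, and we do not know the optimal dependence on $m$ and $d$ in Corollary \ref{up-multi}. Nor do we know whether the real TSSOS hierarchy, whose Gram matrices are not unique, has a dimension-free rate on the ball.

\begin{thebibliography}{99}
\bibitem{And} W. N. Anderson, Jr. Shorted operators. \emph{SIAM J. Appl. Math.}, 20:520--525, 1971.
\bibitem{AMT} W. N. Anderson, Jr., T. D. Morley, and G. E. Trapp. Positive solutions to $X=A-BX^{-1}B^*$. \emph{Linear Algebra Appl.}, 134:53--62, 1990.
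\bibitem{B+} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{BS} D. Brosch and J. Schmucker. Symmetric term sparsity. arXiv:2612.15291, 2026.
\bibitem{Bur} M. Burger. Kazhdan constants for $\mathrm{SL}(3,\Z)$. \emph{J. Reine Angew. Math.}, 413:36--67, 1991.
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{FF} K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.}, 190:331--360, 2021.
\bibitem{JM} C. Josz and D. K. Molzahn. Lasserre hierarchy for large scale polynomial optimization in real and complex variables. \emph{SIAM J. Optim.}, 28:1017--1048, 2018.
\bibitem{KMR} M. Korda, V. Magron, and R. R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. arXiv:2303.14824, 2023.
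\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34:43--68, 1970.
\bibitem{LJ} B. Lovitz and N. Johnston. A hierarchy of eigencomputations for polynomial optimization on the sphere. arXiv:2310.17827, 2023.
\bibitem{book} V. Magron and J. Wang. \emph{Sparse Polynomial Optimization: Theory and Practice}. World Scientific, 2023.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{PP} F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. \emph{Math. Program.}, 181:51--84, 2020.
\bibitem{Ran} N. Randrianantoanina. Non-commutative martingale transforms. \emph{J. Funct. Anal.}, 194:181--212, 2002.
\bibitem{Sha} Y. Shalom. Bounded generation and Kazhdan's property (T). \emph{Publ. Math. IH\'ES}, 90:145--168, 1999.
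\bibitem{TY} W.-K. To and S.-K. Yeung. Effective isometric embeddings for certain Hermitian holomorphic line bundles. \emph{J. London Math. Soc.}, 73:607--624, 2006.
\bibitem{WM} J. Wang and V. Magron. Exploiting sparsity in complex polynomial optimization. \emph{J. Optim. Theory Appl.}, 192:335--359, 2022. arXiv:2103.12444.
\bibitem{tssos} J. Wang, V. Magron, and J.-B. Lasserre. TSSOS: a moment-SOS hierarchy that exploits term sparsity. \emph{SIAM J. Optim.}, 31:30--58, 2021.
\bibitem{cstssos} J. Wang, V. Magron, J.-B. Lasserre, and N. H. A. Mai. CS-TSSOS: correlative and term sparsity for large-scale polynomial optimization. arXiv:2005.02828, 2020.
\end{thebibliography}

\end{document}
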